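# When Is a Test of Relative Similarity Cheaper than Density Estimation? Sharp Exponents for Hölder Densities in $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative similarity test certifies that one generative model is closer to a reference distribution than another, without assuming that either is correct. We determine how many samples this takes when the three densities are Hölder smooth on a cube and closeness is measured in $L_p$, $1\le p<\infty$. The case $p=2$ is the shrinking-bandwidth limit of the relative MMD test of Bounliphone et al. (2016). We require a valid level on their entire null hypothesis, but power only when one model is closer by a fixed factor $\gamma$ plus a small margin. For some $\gamma$, polynomially fewer reference samples than in density estimation suffice **if and only if $p\in[2,3]\cup[4,5]\cup[6,7]\cup\cdots$**. In particular, no factor $\gamma$ gives such a saving in total variation, even when both models are known. For even $p$, we find the trade-off between reference and model samples up to constants. For all other $p$, we find it up to logarithmic factors, except at one critical value of $\gamma$ at most.

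## 1 Introduction

Generative models are rarely correct, so a useful significance test for model selection must remain valid when both candidates are wrong. Bounliphone et al. (2016) formulated this as a test of *relative similarity*: the null hypothesis is that the first model is at least as close to the reference as the second. Their statistic is a difference of two estimates of the squared maximum mean discrepancy (MMD) with a fixed kernel. In discussing Parzen windows, they leave open how relative tests behave when the bandwidth shrinks. They also remark that other two-sample tests are hard to make relative. Later relative tests use learned features, Stein discrepancies or learned kernels (Jitkrittum et al., 2018; Lim et al., 2019; Zhou et al., 2025).

In this work, we ask how far relative testing can go beyond a fixed kernel. Shrinking the bandwidth leads to the $L_2$ distance, and we treat the whole $L_p$ scale for $s$-Hölder densities on $[0,1]^d$. Our starting point is a cancellation in Appendix A.3 of Bounliphone et al.: the term that is quadratic in the reference sample drops out of the difference. In $L_p$, this cancellation lowers the growth of the integrand from order $p$ to order $p-1$. We show that it can be exploited exactly when the interval $[p-1,p]$ contains a positive even integer.

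The closest minimax results concern three neighbouring problems. Write $k=\varepsilon^{-d/s}$, so that estimating a density to accuracy $\varepsilon$ takes order $k/\varepsilon^2$ samples.

The first is likelihood-free testing, where the reference equals one of the models or lies in a small $L_2$ ball around it. Gerber and Polyanskiy (2024) found the optimal trade-off between real and simulated samples, and Gerber et al. (2023) studied a mixture version with kernels. At $p=2$ our region is that of Gerber and Polyanskiy, and our contribution there is only that it holds for the full relative null. For every other $p$ the region is different.

The second is estimating or tolerantly testing a *single* norm (Lepski et al., 1999; Han et al., 2020; Canonne et al., 2022; Kania et al., 2025). In Gaussian white noise, estimating an even norm takes sample size $k^{1-1/p}/\varepsilon^2$, and estimating any other takes $k/\varepsilon^2$ up to logarithms. These results do not determine the cost of comparing two distances. With enough model samples, we obtain the smaller exponent $1-1/(p-1)$ for even $p$. For $2<p\le3$ and a large enough factor $\gamma$, we obtain the exponent $1/2$, although the norm is not polynomial.

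The third is selection without a significance guarantee. In total variation, the closer of two known models can be selected up to a factor of three from $O(\varepsilon^{-2})$ samples, and three is optimal (Devroye and Lugosi, 2001; Bousquet et al., 2019; see also Aiyer et al., 2026). We show that attaching a significance level to this choice costs as much as density estimation, up to logarithms, for every fixed factor.

Section 2 gives the setting. Section 3 states the results and describes the tests. Section 4 works through examples, and Section 5 draws the consequences for model selection. The proofs are in the appendices.

## 2 Background Material

For a positive definite kernel $K$ and densities $f,g$, the squared MMD (Gretton et al., 2012) is
$$\mathrm{MMD}^2(f,g)=\iint K(x,y)\,(f-g)(x)\,(f-g)(y)\,dx\,dy .$$
If $K=K_h$ is an approximate identity of bandwidth $h$, this tends to $\|f-g\|_2^2$ as $h\to0$. The distance $\|f-g\|_1$ is twice the total variation.

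**Definition 1 (Hölder densities).** Fix $d\ge1$, $s>0$ and $L>1$, and let $s_0=\lceil s\rceil-1$. The class $\mathcal P$ consists of the densities on $[0,1]^d$ whose derivatives of order at most $s_0$ are bounded by $L$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $L$.

We observe three independent i.i.d. samples: $m$ points from a reference $f\in\mathcal P$, and $n$ points from each of two models $g_1,g_2\in\mathcal P$. For $1\le p<\infty$, let $D_i=\|f-g_i\|_p$. Put
$$u=f-\frac{g_1+g_2}2,\qquad w=\frac{g_2-g_1}2,\qquad A_\gamma(u,w)=|u+w|^p-\gamma^p|u-w|^p .$$
Then $f-g_1=u+w$ and $f-g_2=u-w$, so
$$D_1^p-\gamma^pD_2^p=\int A_\gamma(u,w).\tag{1}$$
We abbreviate $A_\gamma(x)=A_\gamma(x,1)$. For $w\ne0$ we have $A_\gamma(u,w)=|w|^pA_\gamma(u/w)$.

## 3 Minimax Sample Sizes and the Resulting Tests

**Problem 1 (Relative similarity in $L_p$).** Fix $\gamma\ge1$ and $\alpha\in(0,1/2)$. Test
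$$\mathcal H_0:\ D_1\le D_2\qquad\text{against}\qquad\mathcal H_1:\ D_1\ge\gamma D_2+\varepsilon .$$
The problem is *feasible* if some test has both error probabilities at most $\alpha$, uniformly over $f,g_1,g_2\in\mathcal P$.

The null hypothesis is that of Bounliphone et al., with $L_p$ in place of the MMD. The choice $\gamma=1$ gives the usual minimax problem, and larger $\gamma$ makes the problem easier.

Throughout, $c$ and $C$ are positive constants that may depend on $(p,\gamma,s,d,L,\alpha)$, and $\varepsilon$ is sufficiently small in terms of these parameters. We write
$$k=\varepsilon^{-d/s},\qquad k_*=\frac{k}{(\log k)^{1+d/s}},\qquad M=\varepsilon^2\min(m,n),\qquad N=\varepsilon^2n .$$
Density estimation corresponds to a normalized sample size of order $k$ (see Tsybakov, 2009).

**Theorem 1.** *Let $p$ be an even integer and $\gamma\ge1$. Problem 1 is feasible if*
$$M^{p-1}\min(N,k)\ge Ck^{p-1},$$
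*and infeasible if $M^{p-1}\min(N,k)\le ck^{p-1}$.*

For other $p$, the answer depends on a question about polynomials in one variable.

**Definition 2 (Separator).** A real polynomial $\pi$ is a *$\gamma$-separator* if, for some $a>0$,
$$aA_\gamma(x)\le\pi(x)\le A_1(x)\qquad\text{for all }x\in\mathbb R .$$
Let $\Gamma_p$ be the infimum of the $\gamma\ge1$ for which a separator exists, with $\inf\emptyset=\infty$.

The right-hand inequality will give the level of a test, and the left-hand one its power. A $\gamma$-separator is also a separator for every larger factor.

**Theorem 2.** *Suppose that $p\ge1$ is not an even integer. Then $\Gamma_p>1$, and $\Gamma_p$ is finite if and only if $q<p\le q+1$ for an even integer $q\ge2$. Moreover:*

*(a) For every $\gamma\ge1$, Problem 1 is feasible if $M\ge Ck$, and infeasible if $N\le ck_*$.*

*(b) If $\gamma<\Gamma_p$, it is infeasible if $M\le ck_*$.*

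*(c) If $\gamma>\Gamma_p$, it is feasible if $M\ge Ck^{1-1/q}$ and $N\ge Ck$. It is infeasible if $M\le ck^{1-1/q}$.*

Both theorems include $n=\infty$, meaning that the two model densities are known.

**The tests.** We project onto piecewise polynomials at bandwidth $h\asymp\varepsilon^{1/s}$ and estimate polynomial functionals by $U$-statistics, as is classical (Kerkyacharian and Picard, 1996). For even $p$, the statistic estimates $\int A_1(u,w)$. At $p=2$ it is, up to normalization, the statistic of Bounliphone et al. with the projection kernel. For Theorem 2(c), we learn $w$ from the model samples and estimate $\int|w|^p\pi(u/w)$ for a separator $\pi$.

The main difficulty is calibration. Under $\mathcal H_0$, both distances may be much larger than $\varepsilon$, which inflates bias and variance. The reference sample can also be too small to estimate either distance to accuracy $\varepsilon$. We control both errors through smaller functionals that can still be estimated.

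**The lower bounds.** We use priors with matching moments and their duality with polynomial approximation, following Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The absence of a separator gives two priors, one for each hypothesis, whose low moments agree. We then average over dilations with a signed measure. This cancels further moments while hardly changing either $L_p$ distance.

## 4 Examples

Suppose that the models are known, and that $\gamma>\Gamma_p$ whenever $p$ is not even and $\Gamma_p$ is finite. The required number of reference samples is $k^{e}/\varepsilon^2$, with $e$ given in Table 1.

| $p$ | $[1,2)$ | $2$ | $(2,3]$ | $(3,4)$ | $4$ | $(4,5]$ | $(5,6)$ | $6$ |
|---|---|---|---|---|---|---|---|---|
| $e$ | $1$ | $0$ | $1/2$ | $1$ | $2/3$ | $3/4$ | $1$ | $4/5$ |

*Table 1: Optimal exponents. Entries below $1$ are tight up to constants, and entries equal to $1$ up to logarithms.*

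The case $p=3$ shows how the critical factor arises. Here $A_1(x)=2x^3+6x$ on $[-1,1]$, and $A_1(x)=\operatorname{sgn}(x)(6x^2+2)$ elsewhere. By Lemmas 1 and 2 in Appendix A, there is no $\gamma$-separator exactly when there are finitely supported variables $X_0,X_1$ with equal means, equal variances and
$$\mathbb EA_1(X_0)<0<\mathbb EA_\gamma(X_1).$$

Let $X_1$ equal $2$ with probability $1/3$ and $0$ otherwise. Then $\mathbb EA_\gamma(X_1)=29/3-\gamma^3$. Let $X_0$ be a two-point variable with the same mean $2/3$ and variance $8/9$, and send its lower atom to $-\infty$. Then $\mathbb EA_1(X_0)\to A_1(2/3)-6\cdot8/9<0$. Hence $\Gamma_3^3\ge29/3$.

Conversely, $A_1''\ge-12$ gives $A_1(x)\ge8+12(x-1)-6(x-1)^2$. If $\mathbb EA_5(X_1)>0$, then $\|X_1-1\|_3<1/2$ by the triangle inequality. The quadratic then has positive mean under $X_1$, and so under any $X_0$ with the same two moments. This forces $\mathbb EA_1(X_0)>0$. We conclude that
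$$2.1<\Gamma_3\le5 .$$
Thus, in $L_3$, certifying a model that is twice as close takes nearly $k/\varepsilon^2$ reference samples. Certifying one that is six times as close takes order $\sqrt k/\varepsilon^2$.

## 5 Consequences for Model Selection

### 5.1 Shrinking bandwidth and total variation

For $p=2$ and $m\le n$, Theorem 1 says that the smallest detectable difference of distances is of order
$$m^{-1/2}+(mn)^{-s/(4s+d)} .$$
The relative MMD statistic attains this rate with a suitable kernel and threshold. Enough model samples therefore restore the parametric rate in the number of real observations. By Theorems 1 and 2, $p=2$ is the only exponent for which this happens.

For $p=1$ and known models, the Scheffé rule selects $g_2$ under $\mathcal H_1$ from $O(\varepsilon^{-2})$ samples once $\gamma\ge3$ (Devroye and Lugosi, 2001). Since $\Gamma_1=\infty$, a test with a valid level needs at least $ck_*/\varepsilon^2$ samples for every fixed $\gamma$. Selecting a model is thus polynomially cheaper than certifying the selection.

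### 5.2 Discussion

The results are worst-case statements over $\mathcal P$, and they give rates rather than limit laws. The tests use the values of $s$, $L$ and $\varepsilon$. For non-even $p$ we leave open the logarithmic gap between $k_*$ and $k$, and the boundary case $\gamma=\Gamma_p$.

## 6 Conclusion

We have determined the sample-size exponents for relative similarity testing of Hölder densities in every $L_p$ with $p<\infty$, apart from one critical factor at most. Even norms allow real and simulated samples to be traded against each other. Every other norm requires nearly enough simulations to learn the models. Unless $p$ lies at most one above a positive even integer, it also requires nearly enough real data to learn the reference.

## A Separators and Matched Pairs

**Lemma 1.** *Every separator is nonconstant and has degree in $[p-1,p]$. If $p$ is not even, then $\Gamma_p>1$, and $\Gamma_p<\infty$ if and only if $q<p\le q+1$ for an even $q\ge2$. In that case every separator has degree $q$.*

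*Proof.* Let $\pi$ be a separator of degree $j$. Since $\pi(1)>0>\pi(-1)$, we have $j\ge1$. Since $|\pi(x)|\le C(1+|x|^p)$, we have $j\le p$. As $|x|\to\infty$,
$$A_1(x)\sim2p\operatorname{sgn}(x)|x|^{p-1}.$$
Letting $x\to-\infty$ in $\pi\le A_1$ gives $j\ge p-1$.

If $j>p-1$, then $j$ is even, since otherwise $\pi$ would exceed $A_1$ at one end of the line. If $j=p-1$ and $p$ is not even, then $j$ is again even. So for non-even $p$, the degree is an even $q\ge2$ with $q<p\le q+1$.

Conversely, given such a $q$, let $\pi(x)=1-b(x-1)^q$. Near $x=1$ we have $A_1\ge1$. Away from $1$ we have $1-A_1(x)\le b|x-1|^q$ for large $b$, because $q\ge p-1$. Fix such a $b$, so that $\pi\le A_1$.

Choose $r\in(0,1]$ with $\pi\ge1/2$ on $|x-1|\le r$, and let $a=3^{-p}/2$. On this interval $aA_\gamma\le1/2\le\pi$. Outside it, $q\le p$ gives
$$a|x+1|^p+b|x-1|^q\le a\gamma^p|x-1|^p$$
for large $\gamma$. Thus $\pi$ is a $\gamma$-separator.

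Finally, suppose there are separators $\pi_i$ with constants $a_i$ and factors $\gamma_i\to1$. Evaluating at $x=\pm1$ gives $\gamma_i^{-p}\le a_i\le1$, so $\pi_i\to A_1$ pointwise. The degrees are bounded, so $A_1$ is a polynomial. For non-even $p$ this is false, since $A_1$ is not smooth at $1$. ∎

A *$j$-matched pair* consists of finitely supported probability measures $\nu_0,\nu_1$ on $\mathbb R$ that have the same moments up to order $j$ and satisfy
$$\int A_1\,d\nu_0<0<\int A_\gamma\,d\nu_1 .$$

**Lemma 2.** *A $j$-matched pair exists if and only if there is no $\gamma$-separator of degree at most $j$.*

*Proof.* If both existed, then $0<\int\pi\,d\nu_1=\int\pi\,d\nu_0<0$, which is impossible.

Suppose there is no matched pair. As $\nu_0,\nu_1$ range over finitely supported nonnegative measures, the vectors
$$\left(\Big(\int x^l\,d(\nu_1-\nu_0)\Big)_{l=0}^j,\ \int A_\gamma\,d\nu_1,\ -\int A_1\,d\nu_0\right)$$
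form a convex cone. It is disjoint from $\{0\}^{j+1}\times(0,\infty)^2$, because a common point could be normalized to a matched pair. Hence some nonzero linear functional is nonpositive on the cone and nonnegative on the second set.

Applying this functional to point masses gives a polynomial $\pi$ of degree at most $j$ and numbers $a,b\ge0$, not all three zero, with $aA_\gamma\le\pi\le bA_1$. If $a=0$, evaluation at $-1$ gives $b=0$. If $b=0$, evaluation at $1$ gives $a=0$. Either case forces $\pi=0$ as well. So $a,b>0$, and $\pi/b$ is a separator. ∎

## B Derivation of the Lower Bounds

In Appendices B and C, the samples are independent Poisson processes with intensities $mf$, $ng_1$ and $ng_2$. This loses no generality. After rescaling $m$ and $n$ by a constant, either sampling model can simulate the other outside an event of arbitrarily small probability.

### B.1 Cancelling moments by dilation

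For a compactly supported signed measure $\kappa$ on $\mathbb R$, write
$$\kappa^{(l)}=\int t^l\,d\kappa,\qquad\|\kappa\|=\int|t|^p\,d|\kappa| .$$
Let $\kappa\circledast\kappa'$ be the image of $\kappa\otimes\kappa'$ under multiplication. Moments multiply under $\circledast$, the seminorm $\|\cdot\|$ is submultiplicative, and the point mass $\delta_1$ is the identity.

**Lemma 3.** *Let $\eta\in(0,1)$ and let $J\ge1$ be an integer. There are signed measures $\kappa_-,\kappa_+$ with $\|\kappa_\pm-\delta_1\|\le\eta$ and total variation at most $C_0=C_0(p,\eta)$ such that:*

- *$\kappa_-$ is supported in $(0,1]$, and $\kappa_-^{(l)}=0$ for all integers $0\le l<p$;*
- *$\kappa_+$ is supported in $\{1\le|t|\le C_0J\}$, and $\kappa_+^{(l)}=0$ for all integers $p<l\le J$.*

*Proof.* Let $\kappa_-$ be the $\circledast$-product of the measures $\delta_1-t_0^{-l}\delta_{t_0}$ over $0\le l<p$. The $l$th factor has zero $l$th moment. Also
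$$\|\kappa_--\delta_1\|\le\prod_{0\le l<p}(1+t_0^{p-l})-1,$$
which is at most $\eta$ for small $t_0>0$.

For $\kappa_+$, take $T\ge1$, and let $I=[-4TJ,4TJ]$ and $E=\{t\in I:|t|\ge T\}$. For a polynomial $P$ of degree at most $J$, Bernstein's inequality gives
$$|P'(t)|\le\frac{J\sup_I|P|}{\sqrt{16T^2J^2-t^2}}\le\frac{\sup_I|P|}{2T}\qquad(|t|\le T).$$
Hence $\sup_I|P|\le\sup_E|P|+\frac12\sup_I|P|$, and so $|P(1)|\le2\sup_E|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $E$, of total variation at most $2$, with $\int P\,d\mu=P(1)$ for all such $P$.

Put $r=\lfloor p\rfloor+1$ and $\kappa_+=\delta_1-t^{-r}\mu$. Its moments of orders $r,\dots,J$ vanish, and $\|\kappa_+-\delta_1\|\le2T^{p-r}\le\eta$ for large $T$. ∎

### B.2 From moments to indistinguishable densities

**Lemma 4.** *Fix a matched pair and put $\nu=\nu_1-\nu_0$. There is $\eta>0$ with the following property. Let $\kappa$ satisfy $\|\kappa-\delta_1\|\le\eta$, have total variation at most $C_0$, and be supported in $[-R,R]$, where $1\le R\le C_0\log k$. Put $\beta_u=CMR^{d/s}/k$, $\beta_w=CNR^{d/s}/k$ and*
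$$S_{\rm I}=\sum_{l\ge0}\frac{\beta_u^l}{l!}\big(\nu^{(l)}\kappa^{(l)}\big)^2,\qquad S_{\rm II}=\sum_{\substack{l,i\ge0\\ l+i\text{ even}}}\frac{\beta_u^l\beta_w^i}{l!\,i!}\big(\nu^{(l)}\kappa^{(l+i)}\big)^2 .$$
*Problem 1 is infeasible in either of the following cases:*

*(I) $\kappa$ is supported in $\{|t|\ge1\}$ and $kS_{\rm I}\le c$;*

*(II) $kS_{\rm II}\le c$.*

*Here the constants may also depend on the pair and on $C_0$.*

*Proof.* **The priors.** In case I, let $F(x,t)=(tx,1)$ and $z_*=(0,1)$. In case II, let $F(x,t)=(tx,t)$ and $z_*=(0,0)$. Regard $\nu_0,\nu_1$ as measures on the line $\mathbb R\times\{1\}$.

Let $\xi=\xi_+-\xi_-$ be the Jordan decomposition of the image of $\nu\otimes(\kappa-\delta_1)$ under $F$. The measure $\xi$ has total mass zero and bounded total variation. In both cases $|F(x,t)|\le|t|\sqrt{1+x^2}$ on the relevant support. Hence $\int|z|^p\,d|\xi|\le C_\nu\eta$, where $C_\nu$ depends only on the pair and $p$.

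Define the probability measures
$$\mu_1=\frac{\nu_1+\xi_++\eta\delta_{z_*}}W,\qquad\mu_0=\frac{\nu_0+\xi_-+\eta\delta_{z_*}}W ,$$
with a common normalizer $W\in[1,C]$. Their difference is the image of $\nu\otimes\kappa/W$ under $F$. In case II, we also symmetrize each $\mu_i$ under $z\mapsto-z$. This removes the moments of odd total degree and preserves the integrals of even functions.

The functions $A_1$ and $A_\gamma$ on $\mathbb R^2$ are even and $O(|z|^p)$. So, for $\eta$ small enough,
$$\int A_1\,d\mu_0\le-c,\qquad\int A_\gamma\,d\mu_1\ge c,\qquad\int|z|^p\,d\mu_i\le C .\tag{2}$$
Both measures are supported in $\{|z|\le CR\}$.

**The densities.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Divide the cube into $B=h^{-d}$ cells of side $h$, and let $\psi_b$ be the copy of $\psi$ rescaled to cell $b$, with the same height. Draw $z_b=(u_b,w_b)$ independently from $\mu_i$, and set
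$$u=\tau\sum_bu_b\psi_b,\qquad w=\tau\sum_bw_b\psi_b,\qquad\tau=C_1\varepsilon .$$
Take
$$(f,g_1,g_2)=\begin{cases}(1+u,\ 1-w,\ 1+w)&\text{if }m\le n,\\(1,\ 1-u-w,\ 1-u+w)&\text{if }m>n.\end{cases}$$
In both cases $f-g_1=u+w$ and $f-g_2=u-w$. In case I with $m\le n$ the models are deterministic, so the argument covers $n=\infty$.

The Hölder norms of $u$ and $w$ are at most $C\tau Rh^{-s}$. Take $h^s$ to be of the order of a sufficiently large multiple of $\tau R$, with $1/h$ an integer. Then all three densities belong to $\mathcal P$ and are at least $1/2$, and $B\asymp kR^{-d/s}$.

By (1),
$$D_1^p-\gamma^pD_2^p=\tau^p\|\psi\|_p^p\,\frac1B\sum_bA_\gamma(z_b),$$
and likewise with $1$ in place of $\gamma$. These averages, and the average of $|z_b|^p$, have variance at most $CR^{2p}/B\to0$. So by (2), $\mathcal H_0$ holds under $\mu_0$ with probability tending to one.

Under $\mu_1$, with probability tending to one, $D_1\le C\tau$ and $D_1^p-\gamma^pD_2^p\ge c\tau^p$. Then
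$$D_1-\gamma D_2\ge\frac{D_1^p-\gamma^pD_2^p}{pD_1^{p-1}}\ge c'\tau .$$
Since $c'$ does not depend on $C_1$, a large $C_1$ gives $\mathcal H_1$.

**The distance between the mixtures.** The data in different cells are independent. In one cell, let $\Lambda_z$ be the joint intensity of the three processes at parameter $z$, and let $\mathcal L_z$ be the likelihood ratio with respect to $z_*$. For Poisson processes,
$$\mathbb E_{z_*}[\mathcal L_z\mathcal L_{z'}]=\exp\int\frac{(\Lambda_z-\Lambda_{z_*})(\Lambda_{z'}-\Lambda_{z_*})}{\Lambda_{z_*}} .$$
For $z=(x,y)$ and $z'=(x',y')$, the exponent is $\beta xx'$ in case I and $\beta xx'+\beta'yy'$ in case II. When $m>n$ in case II, the cross terms from $g_1$ and $g_2$ cancel. In every case
$$0\le\beta\le C\min(m,n)\tau^2/B\le\beta_u,\qquad0\le\beta'\le Cn\tau^2/B\le\beta_w .$$

Let $Q_i$ be the law of the cell's data under the prior $\mu_i$. The atom at $z_*$ gives $\int\mathcal L_z\,d\mu_0\ge\eta/W$. Expanding the exponential in its power series,
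$$\chi^2(Q_1\|Q_0)\le\frac W\eta\iint\mathbb E_{z_*}[\mathcal L_z\mathcal L_{z'}]\,d(\mu_1-\mu_0)(z)\,d(\mu_1-\mu_0)(z')\le\frac S\eta ,$$
where $S$ is $S_{\rm I}$ or $S_{\rm II}$. The full mixtures therefore have $\chi^2$-divergence at most $e^{BS/\eta}-1$. Since $B\le Ck$, this is arbitrarily small when $kS$ is small. The two worst-case errors of any test then sum to more than $2\alpha$. ∎

### B.3 The four lower bounds

We use the bounds $|\nu^{(l)}|\le C^{l+1}$ and $|\kappa^{(l)}|\le CR^l$.

**(i) A bound from the degree.** Suppose that no separator has degree less than $j$, where $j\ge1$, and that $M\le ck^{1-1/j}$. By Lemma 2 there is a $(j-1)$-matched pair. Take $\kappa=\delta_1$ and $R=1$. Then $S_{\rm I}\le C(M/k)^j$, so the problem is infeasible.

By Lemma 1, we may take $j=q$ in Theorem 2(c), which proves its lower bound. For even $p$ we may take $j=p-1$, which proves the lower bound of Theorem 1 when $N\ge k$.

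**(ii) Theorem 1 when $N<k$.** Take a $(p-2)$-matched pair, $\kappa=\kappa_-$ and $R=1$. A nonzero term of $S_{\rm II}$ has $l\ge p-1$ and $l+i\ge p$. Since $\beta_u\le\beta_w\le C$,
$$kS_{\rm II}\le Ck\beta_u^{p-1}\beta_w\le C\,M^{p-1}N/k^{p-1},$$
which is small under the hypothesis.

For the remaining two bounds, let $J=\lceil2\log k\rceil$ and $R=C_0J$. We use
$$\sum_{l>J}\frac{y^l}{l!}\le e^{-2J}\exp(e^2y)\le k^{-2}\qquad(0\le y\le J/e^2).\tag{3}$$

**(iii) Theorem 2(b).** There is no separator, so there is a $\lfloor p\rfloor$-matched pair. With $\kappa=\kappa_+$, we have $\nu^{(l)}\kappa^{(l)}=0$ for all $l\le J$. Thus
$$S_{\rm I}\le C\sum_{l>J}\frac{(C\beta_uR^2)^l}{l!}.$$
If $M\le ck_*$, then $C\beta_uR^2\le C'MJ^{2+d/s}/k\le J/e^2$. By (3), $kS_{\rm I}\le C/k$.

**(iv) The lower bound in Theorem 2(a).** For every $\gamma$, the pair $(\delta_{-1},\delta_1)$ is $0$-matched. Take $\kappa=\kappa_-\circledast\kappa_+$, applying Lemma 3 with $\eta/3$. Since $p$ is not even, all even moments of $\kappa$ up to order $J$ vanish. Thus
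$$S_{\rm II}\le C\sum_{l>J}\frac{(C\beta_wR^2)^l}{l!}.$$
If $N\le ck_*$, then (3) gives $kS_{\rm II}\le C/k$. ∎

## C Construction and Calibration of the Tests

We may assume $m\le n$, by discarding reference points. We may also assume $n<\infty$, since known models can be sampled.

### C.1 Local estimates

Let $\eta>0$ be a small constant, to be fixed before the sample-size constants. In this appendix, constants that depend on $\eta$ are written $C_\eta$.

Divide the cube into $B=h^{-d}$ cells, with $h^s\asymp\eta\varepsilon$. Then $ck\le B\le C_\eta k$. A bar denotes orthogonal projection onto the functions that are polynomials of degree at most $\lceil ps\rceil$ on each cell. We use three standard facts.

- The projection kernel $K_h(x,y)$ vanishes unless $x$ and $y$ share a cell, and $|K_h|\le CB$.
- On each cell, $u$ and $\bar u$ are within $C\eta\varepsilon$ of a Taylor polynomial of $u$ of degree $s_0$. The same holds for $w$.
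- On each cell, the supremum of a polynomial of this degree is comparable to its normalized $L_r$ norm, for any fixed $r\ge1$.

View the data as one Poisson process on three copies of the cube, with intensity $\Lambda=(mf,ng_1,ng_2)$. On these three copies, define
$$\phi_x=K_h(x,\cdot)\Big(\frac1m,-\frac1{2n},-\frac1{2n}\Big),\qquad\chi_x=K_h(x,\cdot)\Big(0,-\frac1{2n},\frac1{2n}\Big).$$
Their $\Lambda$-integrals are $\bar u(x)$ and $\bar w(x)$. Their squared $L_2(\Lambda)$ norms are at most
$$\sigma_u^2=\varepsilon^2+CB/m\qquad\text{and}\qquad\sigma_w^2=\varepsilon^2+CB/n ,$$
respectively. Note that $\varepsilon\le\sigma_w\le\sigma_u$.

Let $U_{a,b}(x)$ be the sum, over ordered $(a+b)$-tuples of distinct data points, of the product of $\phi_x$ at the first $a$ points and $\chi_x$ at the last $b$. Write $\operatorname{sd}$ for standard deviation, and put $e_t=\min(1,2t/p)$.

**Lemma 5.** *(a) For $a+b\le p$, the statistic $U_{a,b}(x)$ has mean $\bar u(x)^a\bar w(x)^b$, and*
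$$\operatorname{sd}U_{a,b}(x)\le C\sum_{\substack{0\le l\le a,\ 0\le i\le b\\ l+i\ge1}}|\bar u(x)|^{a-l}|\bar w(x)|^{b-i}\sigma_u^l\sigma_w^i .\tag{4}$$

*(b) Suppose that $T(x)$ depends only on the data in the cell of $x$, and that $z>0$ is constant on cells. If $\operatorname{sd}T(x)\le\sum_{1\le t\le p}b_tz(x)^{1-t/p}$ with $b_t\ge0$, then*
$$\operatorname{sd}\int T\le\sum_{1\le t\le p}b_t\Big(\int z\Big)^{1-t/p}B^{-e_t/2}.$$

*Proof.* (a) By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), the expected sum of an integrable function over ordered $r$-tuples of distinct points is its integral against $\Lambda^{\otimes r}$. This gives the mean.

For the second moment, group the pairs of tuples according to which positions hold the same point. The pattern with no shared point gives the squared mean. In any other pattern, each unshared factor contributes its mean, and each shared point contributes the integral of a product of two factors. By Cauchy–Schwarz, the pattern contributes at most a product of two terms of the sum in (4). The number of patterns is bounded.

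(b) By Minkowski's inequality and independence of the cells, the standard deviation is at most
$$\sum_tb_tB^{-1}\Big(\sum_{\rm cells}z^{2-2t/p}\Big)^{1/2}.$$
If $2-2t/p\le1$, the inner sum is at most $B(\int z)^{2-2t/p}$ by Jensen's inequality. Otherwise it is at most $(B\int z)^{2-2t/p}$. ∎

For $r\ge2$ and $B\le m$, the $r$th cumulant of $U_{1,0}(x)$ is $\int\phi_x^r\,d\Lambda=O((B/m)^{r-1})=O((B/m)^{r/2})$. Its even central moments of order $r$ are therefore $O((B/m)^{r/2})$. The same holds for $U_{0,1}$ with $n$ in place of $m$. Consequently,
$$\begin{aligned}\mathbb E|U_{1,0}(x)-u(x)|^p&\le C(\eta\varepsilon)^p&&\text{if }M\ge C_\eta k,\\ \mathbb E|U_{0,1}(x)-w(x)|^p&\le C(\eta\varepsilon)^p&&\text{if }N\ge C_\eta k.\end{aligned}\tag{5}$$

This proves the upper bound in Theorem 2(a). For small $\eta$, the norms $\|U_{1,0}\pm U_{0,1}\|_p$ estimate $D_1$ and $D_2$ with errors below $\varepsilon/4$, with probability as close to one as desired. We reject when their difference exceeds $\varepsilon/2$.

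Below we write $\rho=\varepsilon+D_1+D_2$. The $L_p$ norms of $u,w,\bar u,\bar w$ are at most $C\rho$. Under $\mathcal H_1$ we have $D_1\ge\rho/3$.

### C.2 The upper bound in Theorem 1

**Bias.** On each cell, expand $A_1(u,w)$ and $A_1(\bar u,\bar w)$ to first order about the pair $P$ of Taylor polynomials. Their difference is
$$\nabla A_1(P)\cdot(u-\bar u,\ w-\bar w)+O\big(\eta^2\varepsilon^2(|\bar u|+|\bar w|+\varepsilon)^{p-2}\big).$$
The entries of $\nabla A_1(P)$ are polynomials of degree at most $(p-1)s_0$, so the first term integrates to zero. Define
$$\theta=\int\Big[A_1(\bar u,\bar w)-\eta\varepsilon^2\big(\bar u^{p-2}+\bar w^{p-2}+\varepsilon^{p-2}\big)\Big].$$
Since $p-2$ is even, the subtracted term dominates the remainder for small $\eta$. Therefore
$$D_1^p-D_2^p-C\eta\varepsilon^2\rho^{p-2}\le\theta\le D_1^p-D_2^p .$$
Under $\mathcal H_1$, we have $D_1^p-D_2^p\ge\varepsilon D_1^{p-1}$, and so $\theta\ge c\varepsilon\rho^{p-1}$ for small $\eta$.

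Put $\lambda=\sigma_w/\sigma_u\le1$ and
$$V=\int\big(\varepsilon^p+\bar w^p+\lambda\bar u^p\big).$$
Then $\varepsilon^p\le V\le C\rho^p$. Hence, for a constant $c_0>0$,
$$\theta\le0\ \text{ under }\mathcal H_0,\qquad\theta\ge4c_0\varepsilon V^{1-1/p}\ \text{ under }\mathcal H_1 .\tag{6}$$

**Variance.** Obtain unbiased estimates $\hat\theta$ and $\hat V$ by replacing each $\bar u^a\bar w^b$ with $U_{a,b}$. On each cell, let $z=\varepsilon^p+\sup\bar w^p+\lambda\sup\bar u^p$. Then $\int z\le CV$, and
$$|\bar u|\le(z/\lambda)^{1/p},\qquad\max(\varepsilon,|\bar w|)\le z^{1/p}.$$
Let
$$G=\sigma_u^{p-1}\sigma_w/\varepsilon^p=\lambda^{-(p-1)}(\sigma_w/\varepsilon)^p\ge1 .$$

The term $u^p$ cancels in $A_1$. So apart from $\lambda\bar u^p$, every monomial in $\theta$ and $V$ is a bounded multiple of $\bar u^a\bar w^b\varepsilon^{p-a-b}$ with $a\le p-1$. For such a monomial, the term of (4) with $t=l+i$ contributes at most a constant times
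$$z^{1-t/p}\,\lambda^{-l-(a-l)/p}\,\sigma_w^t\le z^{1-t/p}\varepsilon^tG^{e_t}.$$
The inequality holds because $t\le pe_t$ and, using $l+1\le2t$,
$$l+\frac{a-l}p\le\min\Big(p-1,\ \frac{(l+1)(p-1)}p\Big)\le(p-1)e_t .$$
For the monomial $\lambda\bar u^p$, the corresponding term is
$$\lambda|\bar u|^{p-t}\sigma_u^t\le z^{1-t/p}\varepsilon^tG^{t/p}\le z^{1-t/p}\varepsilon^tG^{e_t}.$$
If $G^2\le B$, then Lemma 5(b) and $V\ge\varepsilon^p$ give
$$\operatorname{sd}\hat\theta+\operatorname{sd}\hat V\le C\sum_{t=1}^p\varepsilon^tV^{1-t/p}\Big(\frac{G^2}B\Big)^{e_t/2}\le C\varepsilon V^{1-1/p}\Big(\frac{G^2}B\Big)^{1/p}.\tag{7}$$

Now $G^2/B\le C_\eta(1+k/M)^{p-1}(1+k/N)/k$. If $M\le k$, this is at most $C_\eta k^{p-1}/(M^{p-1}\min(N,k))$. If $M>k$, it is at most $C_\eta/k$. Under the hypothesis of the theorem, it is therefore as small as we wish.

**The test.** Reject when
$$\hat\theta>c_0\,\varepsilon\max(\hat V,0)^{1-1/p}.$$
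By (7) and Chebyshev's inequality, with probability as close to one as desired,
$$V/2\le\hat V\le2V\qquad\text{and}\qquad|\hat\theta-\theta|\le\tfrac12c_0\varepsilon V^{1-1/p}.$$
On this event, (6) shows that the decision is correct under either hypothesis. ∎

For $p=2$, write $X,Y,Z$ for the samples from $f,g_1,g_2$. Since $K_h$ is a projection kernel,
$$\hat\theta+3\eta\varepsilon^2=\frac1{n^2}\sum_{i\ne j}K_h(Y_i,Y_j)-\frac1{n^2}\sum_{i\ne j}K_h(Z_i,Z_j)-\frac2{mn}\sum_{i,j}K_h(X_i,Y_j)+\frac2{mn}\sum_{i,j}K_h(X_i,Z_j).$$
This is the relative MMD statistic, normalized for Poisson sampling.

### C.3 The upper bound in Theorem 2(c)

Fix $\gamma'\in(\Gamma_p,\gamma)$ and a $\gamma'$-separator $\pi$, which has degree $q$. Put $\Pi(u,w)=|w|^p\pi(u/w)$ and $\Pi(u,0)=0$. Then, for some $a>0$,
$$aA_{\gamma'}\le\Pi\le A_1\quad\text{on }\mathbb R^2 .\tag{8}$$

**A pilot estimate.** Split each model sample into two independent halves, which changes only constants. Let $\tilde w=U_{0,1}$ be computed from the first halves. Put
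$$\Delta=|\bar u-u|+|\tilde w-w|,\qquad r=|u|+|w|+\varepsilon .$$
The function $r$ is deterministic, and $\mathbb E\Delta(x)^p\le C(\eta\varepsilon)^p$ by (5). By Markov's inequality, for small $\eta$ the following holds with probability at least $1-\alpha/4$:
$$\|\Delta\|_p\le\varepsilon,\qquad\int\Delta\,(r+\Delta)^{p-1}\le C\eta\varepsilon\int r^{p-1}.\tag{9}$$
From now on we condition on a pilot sample that satisfies (9).

**Bias.** On each cell let $\omega=\varepsilon+\sup|\tilde w|$, and define
$$V=\int\omega^{p-q}\big(\bar u^q+\omega^q\big),\qquad\theta=\int\Pi(\bar u,\tilde w)-\sqrt\eta\,V .$$
Since $q$ is even and $\|\omega\|_p\le\varepsilon+C\|\tilde w\|_p\le C\rho$, we have $\varepsilon^p\le V\le C\rho^p$. Since $q\ge p-1$ and $\omega\ge\varepsilon$,
$$\varepsilon(|\bar u|+\omega)^{p-1}\le\omega^{p-q}(|\bar u|+\omega)^q .$$
Together with $r\le|\bar u|+\omega+\Delta$ and $\|\Delta\|_p\le\varepsilon$, this gives $\varepsilon\int r^{p-1}\le CV$.

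Replacing $(u,w)$ by $(\bar u,\tilde w)$ changes $A_1$ and $A_{\gamma'}$ pointwise by at most $C\Delta(r+\Delta)^{p-1}$. By (9), it changes their integrals by at most $C\eta V$. Now apply (8), with $\eta$ small. Under $\mathcal H_0$,
$$\theta\le C\eta V-\sqrt\eta\,V\le-\tfrac12\sqrt\eta\,V .$$
Under $\mathcal H_1$, we have $D_1^p-\gamma'^pD_2^p\ge(1-(\gamma'/\gamma)^p)D_1^p\ge cV$, so
$$\theta\ge acV-C\eta V-\sqrt\eta\,V\ge\tfrac12\sqrt\eta\,V .$$

**Variance.** The integrand of $\theta$ is a polynomial of degree at most $q$ in $\bar u$. The coefficient of $\bar u^l$ is known from the pilot and is at most $C\omega^{p-l}$ in absolute value. Replace $\bar u^l$ by $U_{l,0}$, computed from the remaining data, to obtain an unbiased estimate $\hat\theta$.

On each cell let $v=\omega+\sup|\bar u|$ and $z=\omega^{p-q}v^q$. Then $z\le v^p$ and $\int z\le CV$. For $1\le t\le l\le q$,
$$\omega^{p-l}|\bar u|^{l-t}\le zv^{-t}\le z^{1-t/p}.$$
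Also $e_t\ge t/q$, because $t\le q$ and $p\le2q$. Lemma 5 therefore gives
$$\operatorname{sd}\hat\theta\le C\sum_{t=1}^q\sigma_u^tV^{1-t/p}B^{-t/(2q)}\le CV\sum_{t=1}^q\Big(\frac{\sigma_u^2}{\varepsilon^2B^{1/q}}\Big)^{t/2}.$$

Finally, $\sigma_u^2/\varepsilon^2\le1+C_\eta k/M$. If $M$ is at least a sufficiently large multiple of $k^{1-1/q}$, then $\operatorname{sd}\hat\theta$ is an arbitrarily small multiple of $\sqrt\eta\,V$. By Chebyshev's inequality, the test that rejects when $\hat\theta>0$ has the required level and power. ∎
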